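\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Habit Formation with a Hidden Nonlinear Drift]{Critical Risk Aversion and Optimal Policies with Habit Formation and a Hidden Nonlinear Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study investment and consumption with addictive linear habits and utility $x^p/p$ when the stock drift is a function of an unobserved diffusion. The coefficients are $C^1$ and Lipschitz, the diffusion matrix is bounded and uniformly nondegenerate on a fixed range, and the prior has moments of all orders. A deterministic control problem defines an exponent $p^*\in[0,1]$ such that the value is finite for $0<p<p^*$ and infinite for $p^*<p<1$. The same threshold holds under full information and for deterministic investment proportions. For $p<0$ and $0<p<p^*$ we obtain the optimal policies as feedback functions of the nonlinear filter. For a scalar Ornstein--Uhlenbeck drift with any prior, we give an explicit necessary and sufficient condition for a finite value, including the critical case.
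\end{abstract}

\maketitle

\section{Introduction}

An investor with linear habit formation enjoys only the part of her consumption that exceeds a weighted average of what she consumed before. These preferences were used in \cite{Con} to explain the equity premium, and the corresponding problem in complete markets is treated in \cite{DZ} and \cite{SS}.

Yu \cite{Yu} combined addictive habits with partial observations. In his model there is one stock, whose hidden drift is an Ornstein--Uhlenbeck process with a Gaussian prior. His verification theorem gives the value and the optimal feedback policies for the utility $x^p/p$. For $0<p<1$ it requires bounded solutions of certain Riccati equations and two further inequalities, which fail at every horizon when there is no mean reversion. The sequel \cite{YY} considers only $p<0$. Some restriction is needed, since the value can be infinite, as Kim and Omberg \cite{KO} observed under full information. For hidden Gaussian drifts, sufficient conditions are given by Colaneri, Herzel and Nicolosi \cite{CHN} and by Gabih, Kondakji and Wunderlich \cite{GKW}. For nonlinear unbounded drifts the closest work is that of Papanicolaou \cite{Pap}. He solves the terminal wealth problem by a backward SDE, under a sufficient exponential moment condition on the filtered drift.

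The present paper makes three contributions. First, we determine the threshold between finite and infinite values for multidimensional nonlinear hidden diffusions with non-Gaussian priors. We assume $C^1$ Lipschitz coefficients, a bounded diffusion matrix that is uniformly nondegenerate on a fixed range, and a prior with moments of all orders. The threshold $p^*$ is defined by a deterministic control problem in which no filter appears, and it does not depend on the investor's information. This independence can fail if the prior has only finitely many moments. Second, under the same assumptions we extend the verification theorem of \cite{Yu} to all $p<0$ and $0<p<p^*$. Third, we make the results explicit in one dimension. For asymptotically linear models the critical horizon is an elementary integral. For the Ornstein--Uhlenbeck drift with an arbitrary prior we also settle the critical case, and we show that the formulas of \cite{Yu} hold whenever the value in that model is finite. To our knowledge the nonlinear threshold and the criterion for arbitrary priors are new. For nonlinear models at $p=p^*$ we obtain only an abstract criterion, and unlike \cite{Pap} we do not allow unbounded diffusion coefficients.

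Several of our tools are classical. The removal of the habit by a change of variables is due to Schroder and Skiadas \cite{SS}. The martingale method under partial information is developed in \cite{Lak95}, \cite{KZ} and \cite{BDL}. Portfolios are computed by Clark's formula in \cite{OK}, \cite{Lak98} and \cite{PS}. Our deterministic value function is an available storage in the sense of Willems \cite{Wil}. Risk-sensitive criteria have been related to gains of control systems through small noise limits in \cite{FJ} and through relative entropy in \cite{DJP}, and we use entropy in the spirit of \cite{DJP} and \cite{BD}. Here the noise is not small. The main work, in Lemmas \ref{upper} and \ref{lower}, is to compare the diffusion with the deterministic system uniformly over controls of any size.

Section \ref{sec:model} describes the market and the habits. Section \ref{sec:main} formulates the problem and states the results. Section \ref{sec:proof} proves the verification theorem, and Appendix \ref{app} contains the one-dimensional computations.

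\section{Hidden Factor Market and Consumption Habits}\label{sec:model}

Fix $T<\infty$ and a probability space $(\Omega,\F,\PP)$ with a filtration $\mathbb F=(\F_t)_{0\le t\le T}$ satisfying the usual conditions. Let $B=(W,W^\perp)$ be a $d'$-dimensional $\mathbb F$-Brownian motion, where $W$ consists of the first $d\le d'$ components. The bond price equals one. The $d$ stock prices and the $\R^n$-valued factor $Y$ satisfy
\begin{equation}\label{model}
\begin{aligned}
dS_t&=\operatorname{diag}(S_t)\sigma_S\,dR_t,\qquad dR_t=h(t,Y_t)\,dt+dW_t,\qquad R_0=0,\\
dY_t&=b(t,Y_t)\,dt+\sigma(t,Y_t)\,dB_t .
\end{aligned}
\end{equation}
Here $S_0\in(0,\infty)^d$, the matrix $\sigma_S$ is constant and invertible, and $Y_0$ is $\F_0$-measurable with law $\nu$, the \emph{prior}. We write $\sigma_i$ for the columns of $\sigma$, and $\sigma_W$ for the matrix formed by the first $d$ of them.

\begin{assumption}\label{A1}
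We have $\sigma(t,y)=\Sigma a(t,y)$, where $\Sigma$ is a constant matrix and $a$ is a bounded matrix function with $aa^\top$ uniformly positive definite. The functions $b,h,a$ are continuous and have bounded continuous first derivatives in $y$.
\end{assumption}

\begin{assumption}\label{A2}
The prior $\nu$ has finite moments of all orders.
\end{assumption}

Assumption \ref{A1} covers bounded uniformly elliptic noise ($\Sigma=I$) and additive noise of any rank ($a=I$). The functions $b$ and $h$ may be unbounded, and the factor may be correlated with the returns. We write $a^\dagger=a^\top(aa^\top)^{-1}$, a bounded right inverse of $a$.

The investor holds the amounts $\pi_t\in\R^d$ in the stocks and consumes at the rate $c_t$. Her wealth and her habit follow
\begin{equation}\label{XZ}
dX_t=\pi_t^\top\sigma_S\,dR_t-c_t\,dt,\qquad dZ_t=\big(\delta(t)c_t-\alpha(t)Z_t\big)dt,
\end{equation}
with $X_0=x_0$ and $Z_0=z_0\ge0$. The functions $\alpha,\delta$ are continuous and nonnegative. A progressively measurable pair $(\pi,c)$ is \emph{admissible} if $\int_0^T(|\pi_t|^2+|c_t|)dt<\infty$, $c\ge Z$ and $X\ge0$ almost surely. Put
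\[
m(t)=\int_t^Te^{\int_t^s(\delta-\alpha)(v)dv}ds,\qquad w(t)=1+\delta(t)m(t),\qquad G_t=X_t-m(t)Z_t .
\]
Thus $G$ is the wealth left after providing for the current habit. As in \cite{Yu}, we assume throughout that $G_0=x_0-m(0)z_0>0$.

\section{Utility Maximization with a Hidden Factor}\label{sec:main}

\subsection{The Filter and the Control Problem}

Let $\mathbb F^S$ be the augmented filtration of $S$, which is also that of $R$. For $p<1$, $p\ne0$, set
\begin{equation}\label{problem}
v(p)=\sup\E\Big[\int_0^T\frac{(c_t-Z_t)^p}{p}\,dt+\frac{X_T^p}{p}\Big],\qquad q=\frac1{1-p},\qquad r=\frac p{1-p}=q-1,
\end{equation}
where the supremum is over admissible $\mathbb F^S$-progressive pairs.

For $0<p<1$ we compare $v(p)$ with two other values. The first, $v^{\rm full}(p)$, is the supremum over all admissible $\mathbb F$-progressive pairs. The second, $v^{\rm det}(p)$, is the supremum over the pairs $c=Z$, $\sigma_S^\top\pi_t=G_tf_t$ with deterministic $f\in L^2([0,T];\R^d)$. For these pairs $X_T=G_0\,\mathcal E(\int f\cdot dR)_T$, where $\mathcal E$ is the stochastic exponential. Clearly
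\[
v^{\rm det}(p)\le v(p)\le v^{\rm full}(p).
\]

We write $\|\cdot\|$ for the norm of $L^2[0,T]$. We use the following fact several times: $\mathcal E(\int\phi\cdot dB)$ is a martingale if
\begin{equation}\label{nov}
|\phi_t|\le f_t+\zeta+C\sup_{s\le T}|M_s|,
\end{equation}
where $f\in L^2$ is deterministic, $\zeta$ is finite and $\F_0$-measurable, and $M$ is a Brownian integral with bounded integrand. Indeed, $\sup|M|$ has Gaussian tails. So on each event $\{\zeta\le j\}$ Novikov's condition holds over short intervals, and \cite[Corollary 3.5.14]{KS} applies.

By Gronwall's lemma, $h(t,Y_t)$ satisfies \eqref{nov} with $M=\int a\,dB$. Hence
$d\Q=\mathcal E(-\int h\cdot dW)_T\,d\PP$ defines an equivalent probability under which $(R,W^\perp)$ is an $\mathbb F$-Brownian motion. The likelihood and the filter are
\[
L_t=\frac{d\PP}{d\Q}\Big|_{\F^S_t},\qquad \Pi_t=\PP\big(Y_t\in\cdot\mid\F^S_t\big).
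\]
The process $L$ is a positive continuous $(\Q,\mathbb F^S)$-martingale with $L_0=1$.

\subsection{The Critical Exponent and the Feedback Functionals}

Replace the noise in \eqref{model} by a control $u=(u^W,u^\perp)\in L^2([0,T];\R^{d'})$. For $y\in\R^n$ this gives a path $\mathsf y$ and a return rate $g^{y,u}$:
\begin{equation}\label{ode}
\dot{\mathsf y}_t=b(t,\mathsf y_t)+\sigma(t,\mathsf y_t)u_t,\quad \mathsf y_0=y,\qquad g^{y,u}_t=h(t,\mathsf y_t)+u^W_t .
\end{equation}
For $0<p<1$ let
\begin{equation}\label{Gamma}
\Gamma_p(y)=\tfrac12\sup_u\big(p\|g^{y,u}\|^2-\|u\|^2\big)\in[0,\infty].
\end{equation}
This function is lower semicontinuous in $y$ and nondecreasing in $p$. The \emph{critical exponent} is
\begin{equation}\label{pstar}
p^*=\sup\Big\{p\in(0,1):\int e^{\Gamma_p(y)}\nu(dy)<\infty\Big\},\qquad \sup\emptyset=0 .
\end{equation}

To describe the policies, define for $t\le s$ the matrices $J_{t,s}$ and the vectors $\Theta_{t,s}\in\R^d$ by
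\begin{equation}\label{Theta}
\begin{aligned}
d_sJ_{t,s}&=(\nabla b-\sigma_W\nabla h)J_{t,s}\,ds+\sum_i\nabla\sigma_i\,J_{t,s}\,dB^i_s,\qquad J_{t,t}=I,\\
\Theta_{t,s}&=h(t,Y_t)+\sigma_W(t,Y_t)^\top\int_t^sJ_{t,\tau}^\top\nabla h(\tau,Y_\tau)^\top dW_\tau .
\end{aligned}
\end{equation}
Here $\nabla$ is the Jacobian in $y$, and the coefficients in the first line are evaluated at $(s,Y_s)$. These coefficients are bounded. Under Assumption \ref{A2}, every moment of $\Theta_{t,s}$ is therefore bounded uniformly in $t\le s$.

For a probability $\eta$ on $\R^n$, let $\E_{t,\eta}$ refer to the model \eqref{model} started at time $t$ with $Y_t\sim\eta$. In that model, let $L_{t,s}$ be the density of the law of $(R_\tau-R_t)_{t\le\tau\le s}$ with respect to Wiener measure, evaluated along this path. Let $\beta$ be the measure $w(s)^{-r}ds$ on $[0,T]$ plus a unit mass at $T$. Set
\begin{equation}\label{NK}
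N(t,\eta)=\E_{t,\eta}\int_{[t,T]}L_{t,s}^{\,r}\,\beta(ds),\qquad
K(t,\eta)=\E_{t,\eta}\int_{[t,T]}L_{t,s}^{\,r}\,\Theta_{t,s}\,\beta(ds),
\end{equation}
the second expression being defined when it converges absolutely.

\subsection{The Main Results}

\begin{theorem}[Verification Theorem]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $x_0>m(0)z_0$.
\begin{itemize}
\item[(1)] The values $v^{\rm det}(p)$, $v(p)$ and $v^{\rm full}(p)$ are all finite if $0<p<p^*$, and all infinite if $p^*<p<1$.

\item[(2)] If $p<0$ or $0<p<p^*$, then $N(0,\nu)<\infty$ and
\begin{equation}\label{value}
v(p)=N(0,\nu)^{1-p}\,\frac{(x_0-m(0)z_0)^p}{p}.
\end{equation}
There is an optimal pair, unique up to $dt\otimes d\PP$-null sets. Together with its wealth and habit it satisfies
\begin{align}
c^*_t&=Z^*_t+\frac{X^*_t-m(t)Z^*_t}{w(t)^q\,N(t,\Pi_t)},\label{optc}\\
\sigma_S^\top\pi^*_t&=\frac{K(t,\Pi_t)}{(1-p)N(t,\Pi_t)}\,\big(X^*_t-m(t)Z^*_t\big),\label{optpi}\\
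X^*_t&=m(t)Z^*_t+(x_0-m(0)z_0)\,\frac{N(t,\Pi_t)}{N(0,\nu)}\,L_t^q.\label{optX}
\end{align}

\item[(3)] If $p=p^*\in(0,1)$, then $v(p)<\infty$ if and only if $\E_\Q L_T^q<\infty$. In that case there is a unique optimal pair, and \eqref{value}, \eqref{optc} and \eqref{optX} hold.
\end{itemize}
\end{theorem}

By part (1), every information flow between $\mathbb F^S$ and $\mathbb F$ has the threshold $p^*$.

Now take $d=n=1$, $d'=2$, $\sigma_S>0$ and $h(t,y)=y/\sigma_S$, so that $Y=\mu$ is the drift of the stock. For $\rho\in[-1,1]$, let
\begin{equation}\label{scalar}
d\mu_t=b(\mu_t)\,dt+\sigma_\mu(\mu_t)\big(\rho\,dW_t+\sqrt{1-\rho^2}\,dW^\perp_t\big).
\end{equation}
We use the convention $1/0=\infty$.

\begin{corollary}\label{cor}
In \eqref{scalar}, let $b$ and $\sigma_\mu$ be $C^1$ with bounded derivatives, and let either $\inf\sigma_\mu>0$ or $\sigma_\mu\equiv0$. Suppose that $b(y)/y\to-\lambda_\pm$ and $\sigma_\mu(y)\to\sigma_\pm<\infty$ as $y\to\pm\infty$, and that Assumption \ref{A2} holds. For $0<p<1$ put
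\begin{gather*}
F_\pm(k)=\sigma_\pm^2k^2-2\lambda_\pm k+r\big(\sigma_S^{-1}+\rho\sigma_\pm k\big)^2,\\
\kappa_\pm=\sup\Big\{k\ge0:\int_{\pm y>0}e^{ky^2/2}\nu(dy)<\infty\Big\},\qquad
T^*(p)=\min_\pm\int_0^{\kappa_\pm}\frac{dk}{\max(F_\pm(k),0)} .
\end{gather*}
Then $p<p^*$ if $T<T^*(p)$, and $p>p^*$ if $T>T^*(p)$.
\end{corollary}

For the drift of \cite{Yu} we can also decide the critical case, with no assumption on the prior.

\begin{theorem}\label{OU}
In \eqref{scalar}, let $b(y)=-\lambda(y-\bar\mu)$ and let $\sigma_\mu\ge0$ be constant. Let $0<p<1$ and let $\nu$ be any probability on $\R$. Write $F=F_+=F_-$, and let
\[
k'=F(k),\qquad l'=\tfrac12F'(k)\,l+\lambda\bar\mu k,\qquad k(0)=l(0)=0 .
\]
Then $v(p)<\infty$ if and only if $k$ is finite on $[0,T]$ and
\begin{equation}\label{series}
\sum_{j\in\mathbb Z}\Big(\int_{[j,j+1)}e^{\frac12k(T)y^2+l(T)y}\,\nu(dy)\Big)^{\frac1{1-p}}<\infty .
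\end{equation}
For the Gaussian prior with mean $\eta_0$ and variance $\theta_0\ge0$, this is equivalent to
\begin{equation}\label{gausscond}
T<\int_0^{1/\theta_0}\frac{dk}{\max(F(k),0)} .
\end{equation}
Under \eqref{gausscond}, the Gaussian problem is solved by \eqref{value}, \eqref{optc} and \eqref{optX}, with $N$ and $\pi^*$ given by the closed forms \eqref{closed}, which are those of \cite{Yu}.
\end{theorem}

For instance, if $\lambda=\rho=0$ and $\sigma_\mu>0$, the hypotheses of \cite{Yu} exclude every $p\in(0,1)$. The exact condition \eqref{gausscond} reads
\[
T<\frac{\sigma_S}{\sigma_\mu\sqrt r}\arctan\frac{\sigma_S\sigma_\mu}{\theta_0\sqrt r}.
\]
Remarks \ref{rem:moments} and \ref{rem:critical} show that Theorem \ref{main}(1) is sharp in two respects. Assumption \ref{A2} cannot be weakened to finitely many moments. At $p=p^*$, it can happen that $v(p)<\infty=v^{\rm full}(p)$.

\section{Proof of the Verification Theorem}\label{sec:proof}

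The first two lemmas are the habit reduction of \cite{SS} and \cite{Yu} and the usual martingale method. We include the short proofs. They do not use Assumption \ref{A2}.

\begin{lemma}\label{reduce}
Let $(\pi,c)$ be admissible and $\mathbb F$-progressive, and put $\bar c=c-Z$. Then $G\ge0$, $G_T=X_T$, and
\begin{equation}\label{V}
V_t:=G_t+\int_0^tw(s)\bar c_s\,ds=G_0+\int_0^t\pi_s^\top\sigma_S\,dR_s .
\end{equation}
In particular $\E_\Q V_T\le G_0$. Conversely, let $\pi$ and $\bar c\ge0$ be progressive with $\int_0^T(|\pi|^2+\bar c)\,dt<\infty$. If the process $G$ determined by \eqref{V} is nonnegative, then $(\pi,\bar c)$ arises from an admissible pair.
\end{lemma}

\begin{proof}
Since $m'=-1-(\delta-\alpha)m$ and $m(T)=0$, the equations \eqref{XZ} give \eqref{V} and $G_T=X_T$. The constraint $c\ge Z$ implies $c_s\ge Z_s\ge Z_t\exp\int_t^s(\delta-\alpha)$ for $s\ge t$. The process $X+\int c\,dt$ is a nonnegative $\Q$-local martingale, hence a supermartingale. Therefore
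\[
X_t\ge\E_\Q\Big[\int_t^Tc_s\,ds\Bigm|\F_t\Big]\ge m(t)Z_t .
\]
So $V$ is also a nonnegative $\Q$-supermartingale. For the converse, solve $\dot Z=(\delta-\alpha)Z+\delta\bar c$ with $Z_0=z_0$, and put $c=Z+\bar c$ and $X=G+mZ$.
\end{proof}

\begin{lemma}\label{dual}
If $0<p<1$, then
\begin{equation}\label{lowerv}
p\,v(p)\ge G_0^p\,(\E_\Q L_T^q)^{1-p}.
\end{equation}
If $p<1$, $p\neq0$ and $\E_\Q L_T^q<\infty$, then $N(0,\nu)<\infty$, there is a unique optimal pair, and \eqref{value}, \eqref{optc} and \eqref{optX} hold. Moreover $\sigma_S^\top\pi^*=G_0\phi/N(0,\nu)$, where $\phi$ is the integrand in the representation
\begin{equation}\label{rep}
\Xi:=\int_{[0,T]}L_s^q\,\beta(ds)=N(0,\nu)+\int_0^T\phi_t\cdot dR_t .
\end{equation}
\end{lemma}

\begin{proof}
Under $\Q$, the filtration $\mathbb F^S$ is generated by the Brownian motion $R$. By martingale representation and Lemma \ref{reduce}, the wealth $X_T=G_0(L_T\wedge j)^q/\E_\Q(L_T\wedge j)^q$ is attainable with $c=Z$. For $0<p<1$ it satisfies $\E X_T^p\ge G_0^p(\E_\Q(L_T\wedge j)^q)^{1-p}$, because $1+pq=q$. Letting $j\to\infty$ gives \eqref{lowerv}.

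Now let $\E_\Q L_T^q<\infty$. By Jensen's inequality, $\E L_s^r=\E_\Q L_s^q$ is bounded in $s$. Hence $N_0:=N(0,\nu)=\E_\Q\Xi$ is finite.

Given $\F^S_t$, the pair $(Y_t,B_{t+\cdot}-B_t)$ has under $\PP$ the product of $\Pi_t$ and Wiener measure as its law. Under $\Q$, the conditional law of $R_{t+\cdot}-R_t$ is Wiener measure. By Bayes' formula, $L_s/L_t$ is thus the variable $L_{t,s}$ of the model started from $(t,\Pi_t)$. Consequently
\begin{equation}\label{markov}
\E_\Q\Big[\int_{[t,T]}L_s^q\,\beta(ds)\Bigm|\F_t^S\Big]
=L_t\,\E\Big[\int_{[t,T]}L_s^r\,\beta(ds)\Bigm|\F_t^S\Big]=L_t^q\,N(t,\Pi_t).
\end{equation}
We use the continuous version of this process.

Let $\phi$ represent the martingale $\E_\Q[\Xi\mid\F^S_t]$. Put $\sigma_S^\top\pi^*=G_0\phi/N_0$ and $\bar c^*=(G_0/N_0)(L/w)^q$. By \eqref{V} and \eqref{markov},
\[
G^*_t=(G_0/N_0)\,L_t^q\,N(t,\Pi_t)>0 .
\]
Lemma \ref{reduce} gives an admissible pair satisfying \eqref{optc} and \eqref{optX}, with $\E_\Q V_T^*=G_0$. Since $pq=r$, its expected utility is $N_0^{1-p}G_0^p/p$.

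With $\varpi=(G_0/N_0)^{p-1}$ we have $(\bar c^*_t)^{p-1}=\varpi w(t)/L_t$ and $(X_T^*)^{p-1}=\varpi/L_T$. By concavity, the expected utility of any admissible $\mathbb F^S$-progressive pair is at most
\[
N_0^{1-p}G_0^p/p+\varpi\,\E_\Q[V_T-V_T^*]\le N_0^{1-p}G_0^p/p .
\]
By strict concavity, equality forces $\bar c=\bar c^*$ and $X_T=X_T^*$. Then $V$ is a $\Q$-supermartingale with constant mean and terminal value $V_T^*$. So $V=V^*$ and $\pi=\pi^*$.
\end{proof}

The next lemma identifies $\phi$. Let $D$ be the Malliavin derivative with respect to $R$ under $\Q$. Let $\mathbb D^{1,1}$ be the closure of the smooth cylindrical functionals in the norm $\E_\Q|\xi|+\E_\Q\|D\xi\|$. By \cite{KOL}, every $\xi\in\mathbb D^{1,1}$ satisfies Clark's formula: the integrand of the martingale $\E_\Q[\xi\mid\F_t^S]$ is $\E_\Q[D_t\xi\mid\F^S_t]$.

\begin{lemma}\label{clark}
Let Assumptions \ref{A1} and \ref{A2} hold. If $\sup_{s\le T}\E L_s^{r\chi}<\infty$ for some $\chi>1$, then $\phi_t=qL_t^qK(t,\Pi_t)$, and \eqref{optpi} holds.
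\end{lemma}

\begin{proof}
\emph{Step 1: integration by parts under $\PP$.} Fix $s\le T$ and a deterministic $f\in L^2([0,s];\R^d)$. Let $\xi=\varphi(R_{t_1},\dots,R_{t_j})$ with $t_i\le s$ and $\varphi\in C_b^\infty$, and write $\partial_f\xi=\sum_i\nabla_i\varphi\cdot\int_0^{t_i}f\,dt$. Put
\[
\zeta_\tau=\int_0^\tau J_{t,\tau}\,\sigma_W(t,Y_t)f_t\,dt,\qquad u_\tau=f_\tau-\nabla h(\tau,Y_\tau)\zeta_\tau .
\]
Then $u$ is adapted and square integrable. Since $J_{t,\tau}=J_{0,\tau}J_{0,t}^{-1}$, we have
\begin{equation}\label{zeta}
d\zeta=(\nabla b\,\zeta+\sigma_Wu)\,d\tau+\sum_i\nabla\sigma_i\,\zeta\,dB^i,\qquad\zeta_0=0 .
\end{equation}

Condition on $Y_0$, and let $D^W$ be the Malliavin derivative with respect to $W$ under $\PP$. By \cite[Theorem 2.2.1]{Nua}, $Y_\tau\in\mathbb D^{1,2}$. For $\tau\ge t$, the derivative $D_t^WY_\tau$ solves the homogeneous version of \eqref{zeta} with the value $\sigma_W(t,Y_t)$ at $\tau=t$. Variation of constants gives $\int_0^\tau D^W_tY_\tau\,u_t\,dt=\zeta_\tau$, and hence
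\[
\int_0^\tau D^W_tR_\tau\,u_t\,dt=\int_0^\tau(\nabla h\,\zeta+u)\,dt=\int_0^\tau f\,dt .
\]
The duality between $D^W$ and the It\^o integral now yields $\E\,\partial_f\xi=\E[\xi\int_0^su\cdot dW]$. By \eqref{Theta} and the stochastic Fubini theorem,
\[
\int_0^su\cdot dW=\int_0^sf\cdot dR-\int_0^sf_t\cdot\Theta_{t,s}\,dt .
\]
With $U_t=L_s\,\E[\Theta_{t,s}\mid\F_s^S]\,1_{\{t\le s\}}$, we obtain
\begin{equation}\label{ibp}
\E_\Q\Big[L_s\Big(\xi\int_0^sf\cdot dR-\partial_f\xi\Big)\Big]=\E_\Q\Big[\xi\int_0^sf_t\cdot U_t\,dt\Big],\qquad \E_\Q\|U\|<\infty .
\end{equation}

\emph{Step 2: $L_s\in\mathbb D^{1,1}$ and $DL_s=U$.} Let $\mathcal G_j$ be generated by the increments of $R$ over the $j$th dyadic partition of $[0,s]$. Let $P_j$ be the projection of $L^2[0,s]$ onto the corresponding step functions. Then $\E_\Q[L_s\mid\mathcal G_j]$ is a function of finitely many Gaussian variables, and by \eqref{ibp} its distributional derivative is $P_j\E_\Q[U\mid\mathcal G_j]$. Both are integrable, so cutting off and mollifying shows that this function lies in $\mathbb D^{1,1}$. Martingale convergence as $j\to\infty$ proves the claim.

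\emph{Step 3: conclusion.} By the hypothesis, H\"older's inequality and the moment bounds on $\Theta$, both $\E[L_s^r|\Theta_{t,s}|]$ and $\E[L_s^r\|\Theta_{\cdot,s}1_{[0,s]}\|]$ are bounded in $t\le s$. Apply the chain rule to the $C^1$ Lipschitz functions $x\mapsto\int_0^x\min(q|z|^r,j)\,dz$ and let $j\to\infty$. Dominated convergence gives $L_s^q\in\mathbb D^{1,1}$, with norm bounded in $s$, and
\[
D_tL_s^q=qL_s^q\,\E[\Theta_{t,s}\mid\F_s^S]\,1_{\{t\le s\}} .
\]
Since $D$ is closed, we may integrate against $\beta(ds)$, and $\Xi\in\mathbb D^{1,1}$. Clark's formula and the argument for \eqref{markov} give
\[
\phi_t=qL_t\,\E\Big[\int_{[t,T]}L_s^r\,\Theta_{t,s}\,\beta(ds)\Bigm|\F^S_t\Big]=qL_t^qK(t,\Pi_t),
\]
with absolute convergence almost surely. Together with Lemma \ref{dual}, this is \eqref{optpi}.
\end{proof}

\subsection{The Case $p<0$}

\begin{proof}[Proof of Theorem \ref{main} for $p<0$]
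Here $0<q<1$, so $\E_\Q L_T^q\le1$ and Lemma \ref{dual} applies. Also $-1<r<0$ and $\E L_s^{-1}=1$. So Lemma \ref{clark} applies with $\chi=-1/r$.
\end{proof}

\subsection{The Case $0<p<1$}

For a probability $\PP'\ll\PP$, write $\E'$ for its expectation, and put
\[
H=\E'\log\frac{d\PP'}{d\PP},\qquad \|u\|_*=\big(\E'\|u\|^2\big)^{1/2}.
\]
Jensen's inequality gives, for every $\PP'$-integrable $U$,
\begin{equation}\label{gibbs}
\E'U\le H+\log\E e^U .
\end{equation}
In the next two proofs, $C$ denotes constants depending only on the coefficients, $T$ and the exponents. Constants $C_\eps$ may also depend on $\eps\in(0,1)$.

\begin{lemma}\label{upper}
Let Assumption \ref{A1} hold and let $0<p<p_1<1$. There is a constant $C$ such that
\[
\E V_T^p\le C\int e^{\Gamma_{p_1}}d\nu
\]
for every nonnegative process $V=1+\int\phi\cdot dR$ with $\mathbb F$-progressive $\phi$ and $\|\phi\|<\infty$ a.s.
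\end{lemma}

\begin{proof}
We may assume that $\Lambda:=\log\int e^{\Gamma_{p_1}}d\nu$ is finite. Replace $V$ by $(1+V)/2$, stopped when it reaches a level $j$. By Fatou's lemma, it suffices to treat $V$ bounded above and away from zero, with a constant independent of these bounds. Define $d\PP'=V_T^p\,d\PP/\E V_T^p$, so that
\begin{equation}\label{identity}
\log\E V_T^p=p\,\E'\log V_T-H .
\end{equation}

\emph{Step 1: entropy and growth.} The density process of $\PP'$ is bounded above and away from zero. Its Kunita--Watanabe decomposition and Girsanov's theorem give a progressive $u$ with $\|u\|_*<\infty$ such that $B'=B-\int u\,dt$ is a $\PP'$-Brownian motion. Apply \eqref{gibbs} to
\[
U=\Gamma_{p_1}(Y_0)\wedge i+\int_0^Tu\cdot dB-\tfrac12\|u\|^2 .
\]
Since $\mathcal E(\int u\cdot dB)$ is a $\PP$-supermartingale, $\E e^U\le e^\Lambda$. Letting $i\to\infty$ gives
\begin{equation}\label{entropy}
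A^2:=2\E'\Gamma_{p_1}(Y_0)+\|u\|_*^2\le2H+2\Lambda .
\end{equation}
Under $\PP'$, the drift of $R$ is $\gamma=h(\cdot,Y)+u^W$. The drift of $\log V$ is $\gamma\cdot\phi/V-\frac12|\phi/V|^2\le\frac12|\gamma|^2$. Since $\log V$ is bounded, localization gives
\begin{equation}\label{growth}
\E'\log V_T\le\tfrac12\|\gamma\|_*^2 .
\end{equation}

\emph{Step 2: comparison with a controlled path.} Let $M=\int a(t,Y_t)\,dB'_t$, and let $[M]$ be its H\"older seminorm of order $1/4$. By the Burkholder--Davis--Gundy inequality and Kolmogorov's criterion, each $\PP'$-moment of $[M]$ is bounded by a constant that does not depend on $u$. Let $\bar M$ be the piecewise linear interpolation of $M$ on the uniform grid with $n_\eps=1+\lfloor T([M]/\eps)^4\rfloor$ steps. On each step $M$ oscillates by at most $\eps$. Hence
\[
\sup_t|M_t-\bar M_t|\le\eps,\qquad \|\dot{\bar M}\|_*^2\le\eps^2\,\E'n_\eps^2/T\le C_\eps .
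\]
The process $\bar M$ is not adapted, but we only use it path by path. Solve
\[
\mathsf y_t=Y_0+\int_0^tb(s,\mathsf y_s)\,ds+\Sigma\int_0^ta(s,Y_s)u_s\,ds+\Sigma\bar M_t .
\]
The process $Y$ solves the same equation with $M$ in place of $\bar M$. So $\sup_t|\mathsf y_t-Y_t|\le C\eps$ by Gronwall's lemma. Put
\[
\tilde u_t=u_t+a^\dagger(t,\mathsf y_t)\Big[\big(a(t,Y_t)-a(t,\mathsf y_t)\big)u_t+\dot{\bar M}_t\Big].
\]
Then $a(t,\mathsf y_t)\tilde u_t=a(t,Y_t)u_t+\dot{\bar M}_t$. Thus $\mathsf y$ is exactly the solution of \eqref{ode} with initial point $Y_0$ and control $\tilde u$. Writing $g=g^{Y_0,\tilde u}$, the Lipschitz property of $a$ and $h$ gives
\[
\|\tilde u-u\|_*+\|\gamma-g\|_*\le C\eps A+C_\eps .
\]
By \eqref{Gamma}, on every path,
\[
\sqrt{p_1}\,\|g\|\le\big(2\Gamma_{p_1}(Y_0)+\|\tilde u\|^2\big)^{1/2}\le\big(2\Gamma_{p_1}(Y_0)+\|u\|^2\big)^{1/2}+\|\tilde u-u\| .
\]
Minkowski's inequality now yields $\|\gamma\|_*\le(p_1^{-1/2}+C\eps)A+C_\eps$.

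\emph{Step 3: conclusion.} Combining this bound with \eqref{identity}, \eqref{entropy} and \eqref{growth}, we get
\[
\log\E V_T^p\le\frac p2\Big((p_1^{-1/2}+C\eps)A+C_\eps\Big)^2-\frac12A^2+\Lambda .
\]
Choose $\eps$ with $p(p_1^{-1/2}+C\eps)^2<1$. The right side is then at most $\Lambda$ plus a constant, whatever the value of $A$.
\end{proof}

\begin{lemma}\label{lower}
Let Assumptions \ref{A1} and \ref{A2} hold and let $0<p_0<p<1$. If $v^{\rm det}(p)<\infty$, then $\int e^{\Gamma_{p_0}}d\nu<\infty$.
\end{lemma}

\begin{proof}
By hypothesis, $\Phi:=\sup_f\E[\mathcal E(\int f\cdot dR)_T^p]$ is finite, where $f$ ranges over deterministic functions in $L^2$. Fix $\chi>1$ with $\chi p_0<p$. Partition $\R^n$ into congruent cubes of diameter $\eps$. Take a cube $I$ with $\nu(I)>0$, a point $y\in I$ and a deterministic control $u$. Let $\mathsf y$ and $f=g^{y,u}$ be given by \eqref{ode}.

We change the measure so that $Y$ follows $\mathsf y$. Define the adapted processes
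\begin{align*}
\Delta_t&=\int_0^ta(s,Y_s)\,dB_s-\int_0^ta(s,\mathsf y_s)u_s\,ds,\\
\tilde u_t&=u_t+a^\dagger(t,Y_t)\Big[\big(a(t,\mathsf y_t)-a(t,Y_t)\big)u_t-\eps^{-2}\Delta_t\Big].
\end{align*}
The process $\tilde u$ satisfies \eqref{nov}. Hence
\[
d\PP'=\nu(I)^{-1}1_{\{Y_0\in I\}}\,\mathcal E\Big(\int\tilde u\cdot dB\Big)_T\,d\PP
\]
is a probability, under which $B'=B-\int\tilde u\,dt$ is a Brownian motion. We have
\[
d\Delta_t=-\eps^{-2}\Delta_t\,dt+a(t,Y_t)\,dB'_t,\qquad\text{so}\qquad \E'|\Delta_t|^2\le C\eps^2 .
\]
Moreover
\[
Y_t-\mathsf y_t=Y_0-y+\int_0^t\big(b(s,Y_s)-b(s,\mathsf y_s)\big)ds+\Sigma\Delta_t ,
\]
and Gronwall's lemma gives $\sup_t\E'|Y_t-\mathsf y_t|^2\le C\eps^2$. Let $\gamma=h(\cdot,Y)+\tilde u^W$ be the $\PP'$-drift of $R$. Because $u$ is deterministic, these bounds imply
\[
\|\tilde u-u\|_*+\|\gamma-f\|_*\le\vartheta:=C\eps\|u\|+C_\eps .
\]

It follows that
\begin{gather*}
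H=-\log\nu(I)+\tfrac12\|\tilde u\|_*^2\le-\log\nu(I)+\tfrac12(\|u\|+\vartheta)^2,\\
\E'\log\mathcal E\Big(\int f\cdot dR\Big)_T=\E'\int_0^Tf\cdot\gamma\,dt-\tfrac12\|f\|^2\ge\tfrac12\|f\|^2-\vartheta\|f\| .
\end{gather*}
By \eqref{gibbs} and Young's inequality,
\begin{align*}
\log\frac\Phi{\nu(I)}&\ge\frac p2\|f\|^2-p\vartheta\|f\|-\frac12(\|u\|+\vartheta)^2\\
&\ge\frac\chi2\big(p_0\|f\|^2-\|u\|^2\big)+\frac{\chi-1}4\|u\|^2-C\vartheta^2 .
\end{align*}
Fix $\eps$ so small that the last two terms have a sum of at least $-C_\eps$. This choice does not depend on $I$, $y$ or $u$. Taking the supremum over $u$ and over $y\in I$ gives $\sup_Ie^{\chi\Gamma_{p_0}}\le e^{C_\eps}\Phi/\nu(I)$. Therefore
\[
\int e^{\Gamma_{p_0}}d\nu\le(e^{C_\eps}\Phi)^{1/\chi}\sum_I\nu(I)^{1-1/\chi}.
\]
By Assumption \ref{A2}, $\nu(I)$ decays faster than every power of the distance from $I$ to the origin. So the series converges.
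\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $0<p<1$]
Let $p<p_1<p^*$. For an admissible $\mathbb F$-progressive pair, Lemma \ref{reduce}, H\"older's inequality and $w\ge1$ give
\[
\int_0^T\bar c_t^{\,p}\,dt+X_T^p\le(T^{1-p}+1)V_T^p .
\]
Lemma \ref{upper}, applied to $V/G_0$, shows that $v^{\rm full}(p)<\infty$. If instead $p^*<p_0<p$, Lemma \ref{lower} shows that $v^{\rm det}(p)=\infty$. This proves (1).

For (2), again take $p<p_1<p^*$, and let $q_1$ and $r_1$ correspond to $p_1$. By (1) and \eqref{lowerv},
\[
\sup_s\E L_s^{r_1}=\sup_s\E_\Q L_s^{q_1}=\E_\Q L_T^{q_1}<\infty .
\]
So Lemma \ref{dual} applies, and Lemma \ref{clark} applies with $\chi=r_1/r$. Part (3) is contained in Lemma \ref{dual}.
\end{proof}

\begin{remark}\label{rem:moments}
No finite number of moments can replace Assumption \ref{A2}. Take $d=d'=n=1$ and $b=\sigma=0$. Let $e_j(t)=\sqrt{2/T}\sin(j\pi t/T)$, and let $\varphi$ be smooth, supported in $[-\frac12,\frac12]$, with $\varphi(0)=1$. For $A\ge2$ put
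\[
h(t,y)=\sum_{j\ge1}\sqrt{2\log j}\;e_j(t)\,\varphi\Big(\frac{y-j^2}j\Big),\qquad \nu(\{j^2\})=\nu_j\propto j^{-A}.
\]
Assumption \ref{A1} holds, and $\nu$ has all moments of order less than $(A-1)/2$. We have $\Gamma_p(j^2)=\frac r2\|h(\cdot,j^2)\|^2=r\log j$, so $p^*=1-1/A$. The fully informed policy $c=Z$, $\sigma_S\pi=qGh(\cdot,Y_0)$ yields $\E X_T^p=G_0^p\sum_j\nu_jj^r$, which is infinite for $q\ge A$.

On the other hand, $L_T=\sum_j\xi_j$, where the variables $\xi_j=\nu_j\,\mathcal E(\sqrt{2\log j}\int e_j\,dR)_T$ are independent under $\Q$. Rosenthal's inequality for nonnegative variables \cite{Ros} gives
\[
\E_\Q L_T^q\le C_q\Big(\sum_j\E_\Q\xi_j^q+\Big(\sum_j\E_\Q\xi_j\Big)^q\Big)\le C\Big(\sum_jj^{-q(A+1-q)}+1\Big).
\]
Hence $v(p)<\infty=v^{\rm full}(p)$ on the whole interval $A<q\le A+\frac12$, where $p>p^*$.
\end{remark}

\appendix
\section{Explicit Solutions in One Dimension}\label{app}

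\subsection{The Critical Horizon}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumption \ref{A1} holds; if $\sigma_\mu\equiv0$ we take $\Sigma=0$. The Hamiltonian of \eqref{Gamma} is
\begin{align*}
\mathcal H_p(y,\xi)&=\max_u\Big\{\xi\big(b(y)+\sigma(y)u\big)+\tfrac p2\big(y/\sigma_S+u^W\big)^2-\tfrac12|u|^2\Big\}\\
&=b(y)\xi+\tfrac12\sigma_\mu(y)^2\xi^2+\tfrac r2\big(y/\sigma_S+\rho\sigma_\mu(y)\xi\big)^2 .
\end{align*}
The maximizer is locally Lipschitz and has linear growth in $(y,\xi)$. For $\Psi\in C^1$, along any solution of \eqref{ode},
\begin{equation}\label{HJ}
\tfrac d{dt}\Psi(t,\mathsf y_t)+\tfrac12\big(p|g_t|^2-|u_t|^2\big)\le\partial_t\Psi+\mathcal H_p(\mathsf y_t,\partial_y\Psi),
\end{equation}
with equality for the maximizing feedback. Uniformly for bounded $k$,
\begin{equation}\label{asym}
\mathcal H_p(y,ky)=\tfrac12\big(F_\pm(k)+o(1)\big)y^2\qquad\text{as }y\to\pm\infty .
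\end{equation}
Since $F_\pm(0)>0$, the solution of $k'=F_\pm(k)$, $k(0)=0$, is increasing. It reaches a level $\kappa$ at the time $\int_0^\kappa dk/\max(F_\pm,0)$, and never if this integral is infinite. We write $F_\pm^p$ to display the exponent.

Suppose that $T<T^*(p)$. By continuous dependence there are $p_1\in(p,1)$ and $\eps>0$ such that the solutions of $k_\pm'=F^{p_1}_\pm(k_\pm)+\eps$, $k_\pm(0)=0$, exist on $[0,T]$ and satisfy $k_\pm(T)<\kappa_\pm$. Let $\Psi(t,y)=\frac12k_\pm(T-t)y^2$ for $\pm y\ge0$. This function is $C^1$, and $\partial_t\Psi+\mathcal H_{p_1}(y,\partial_y\Psi)\le C$ by \eqref{asym}. Integrating \eqref{HJ} gives $\Gamma_{p_1}\le\Psi(0,\cdot)+CT$. Hence $p^*\ge p_1>p$.

Suppose that $T>T^*(p)$. We treat the case where the minimum is attained at the sign $+$; the other is symmetric. Let $0<p_0<p$ and $\eps>0$, and suppose that the solution of $k'=F_+^{p_0}(k)-\eps$, $k(0)=0$, exists on $[0,T_0]$. For $\Psi=\frac12k(T_0-t)\max(y,0)^2$ we have $\partial_t\Psi+\mathcal H_{p_0}(y,\partial_y\Psi)\ge-C$, by \eqref{asym} and because $\mathcal H_{p_0}(y,0)\ge0$. Started from $z>0$, the maximizing feedback therefore achieves
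\begin{equation}\label{gain}
\tfrac12\int_0^{T_0}\big(p_0|g_t|^2-|u_t|^2\big)dt\ge\tfrac12k(T_0)z^2-CT_0 .
\end{equation}
Using the control $u=0$ afterwards adds a nonnegative amount.

If $\kappa_+<\infty$, then $F_+>0$ on $[0,\kappa_+]$. We can choose $T_0<T$, $p_0$ and $\eps$ with $k(T_0)>\kappa_+$. Then \eqref{gain} gives $\int e^{\Gamma_{p_0}}d\nu=\infty$.

If $\kappa_+=\infty$, then $F_+$ must have degree two, so $\inf\sigma_\mu>0$. Put $\tau=T-T^*(p)$. Any $y$ can be steered to any $z$ at constant speed during $[0,\tau]$, with $\int_0^\tau|u|^2dt\le C_\tau(1+y^2+z^2)$. Choose $T_0<T^*(p)$, $p_0$ and $\eps$ with $k(T_0)>C_\tau$. Steer to $z$, apply \eqref{gain}, and let $z\to\infty$. This gives $\Gamma_{p_0}\equiv\infty$.

In both cases $p^*\le p_0<p$.
\end{proof}

\subsection{The Ornstein--Uhlenbeck Drift}

The substitution in Step 1 below is Brendle's \cite{Bre}, as used in \cite{Yu}. Treating a non-Gaussian initial law by a likelihood factor, as in Step 2, goes back to work such as \cite{BK}. The last estimate in Step 3 is the standard one for Wiener amalgam norms.

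\begin{proof}[Proof of Theorem \ref{OU}]
By Lemma \ref{dual}, $v(p)<\infty$ if and only if $\E_\Q L_T^q<\infty$.

\emph{Step 1: Gaussian priors.} Let $\nu$ be Gaussian with mean $\eta_0$ and variance $\theta_0\ge0$. Assume that $k$ is finite on $[0,T]$ and that $\theta_0k(T)<1$. Put $\varsigma=\hat\Omega/\sigma_S+\rho\sigma_\mu$. The Kalman--Bucy mean $\hat\mu$, its variance $\hat\Omega$ and the likelihood satisfy
\begin{equation}\label{KB}
\begin{gathered}
d\hat\mu=-\lambda(\hat\mu-\bar\mu)\,dt+\varsigma\big(dR-\sigma_S^{-1}\hat\mu\,dt\big),\qquad dL=\sigma_S^{-1}\hat\mu L\,dR,\\
\hat\Omega'=\sigma_\mu^2-2\lambda\hat\Omega-\varsigma^2,\qquad \hat\mu_0=\eta_0,\qquad\hat\Omega(0)=\theta_0 .
\end{gathered}
\end{equation}
Fix $s\le T$, evaluate $k\ge0$ and $l$ at $s-t$, and let $\Delta=1-k\hat\Omega(t)$. Then
\[
\partial_t\Delta=-\sigma_\mu^2k\Delta+r\hat\Omega\big(\sigma_S^{-1}+\rho\sigma_\mu k\big)^2+\varsigma^2k\ge-\sigma_\mu^2k\Delta .
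\]
Since $\Delta>0$ at $t=0$, it stays positive on $[0,s]$. Put $\tilde k=k/\Delta$ and $\tilde l=l/\Delta$. Using $\sigma_S^{-1}+\varsigma\tilde k=(\sigma_S^{-1}+\rho\sigma_\mu k)/\Delta$, differentiation gives
\begin{align*}
-\partial_t\tilde k&=\varsigma^2\tilde k^2-2\lambda\tilde k+r\big(\sigma_S^{-1}+\varsigma\tilde k\big)^2,\\
-\partial_t\tilde l&=\big(\varsigma^2\tilde k-\lambda+r\varsigma(\sigma_S^{-1}+\varsigma\tilde k)\big)\tilde l+\lambda\bar\mu\tilde k .
\end{align*}
Consequently the function
\[
\psi(t,s,x)=\tfrac12\tilde kx^2+\tilde lx+\int_t^s\Big(\lambda\bar\mu\tilde l+\tfrac12\varsigma^2(\tilde k+q\tilde l^2)\Big)(\tau,s)\,d\tau
\]
vanishes at $t=s$ and solves
\[
\psi_t-\lambda(x-\bar\mu)\psi_x+\tfrac12\varsigma^2(\psi_{xx}+\psi_x^2)+\tfrac r2\big(x/\sigma_S+\varsigma\psi_x\big)^2=0 .
\]
By It\^o's formula, $L_t^qe^{q\psi(t,s,\hat\mu_t)}$ is a constant multiple of $\mathcal E\big(\int q(\hat\mu/\sigma_S+\varsigma\psi_x)\,dR\big)_t$. The integrand is affine in $\hat\mu$, so it satisfies \eqref{nov} under $\Q$ with $M=\int\varsigma\,dR$. Thus
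\begin{equation}\label{moment}
\E_\Q[L_s^q\mid\F_t^S]=L_t^q\,e^{q\psi(t,s,\hat\mu_t)} .
\end{equation}
Lemma \ref{dual} applies. By \eqref{markov} and It\^o's formula for $L_t^qN(t,\Pi_t)$, we obtain
\begin{equation}\label{closed}
\begin{gathered}
N(t,\Pi_t)=\bar N(t,\hat\mu_t),\qquad \bar N(t,x)=\int_{[t,T]}e^{q\psi(t,s,x)}\beta(ds),\\
\pi^*_t=\Big[\frac{\hat\mu_t}{(1-p)\sigma_S^2}+\frac{\hat\Omega(t)+\sigma_S\sigma_\mu\rho}{\sigma_S^2}\,\frac{\bar N_x}{\bar N}(t,\hat\mu_t)\Big]\big(X_t^*-m(t)Z_t^*\big).
\end{gathered}
\end{equation}
The coefficients of the polynomial $q\psi$ are the functions $A,B,C$ of \cite{Yu}.

\emph{Step 2: the likelihood for any prior.} Let $L^y$ be the terminal likelihood for the point mass at $y$, regarded as a functional of $R$. By \eqref{KB}, the corresponding mean is $\hat\mu^y_t=\hat\mu^0_t+y\,e(t)$ with a positive deterministic function $e$. Hence
\begin{equation}\label{mix}
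L^y=L^0\,e^{y\xi-\gamma y^2/2},\qquad L_T=\int L^y\,\nu(dy),
\end{equation}
for a random variable $\xi$ and a constant $\gamma>0$.

\emph{Step 3: $k$ is finite on $[0,T]$.} Write $k=k(T)$, $l=l(T)$ and $\tau=k+\gamma>0$. With $\theta_0=0$, formula \eqref{moment} gives
\begin{equation}\label{dirac}
\E_\Q(L^y)^q=e^{q(ky^2/2+ly)}\,\E_\Q(L^0)^q<\infty,\qquad y\in\R .
\end{equation}
Let $\Q^0$ be the probability with density proportional to $(L^0)^q$ with respect to $\Q$. By \eqref{mix} and \eqref{dirac}, $\E_{\Q^0}e^{qy\xi}=e^{qly+q\tau y^2/2}$ for all $y$. So $(\xi-l)/\tau$ is a centred Gaussian variable of variance $1/(q\tau)$ under $\Q^0$. Put $\omega(dy)=e^{ky^2/2+ly}\nu(dy)$. Completing the square gives
\[
\E_\Q L_T^q=C\int_\R\Big(\int e^{-\tau(z-y)^2/2}\,\omega(dy)\Big)^qdz,\qquad 0<C<\infty .
\]
Let $\omega_j=\omega([j,j+1))$. For $z\in[i,i+1)$ the inner integral lies between
\[
e^{-\tau/2}\omega_i\qquad\text{and}\qquad\sum_je^{-\tau\max(|i-j|-1,\,0)^2/2}\,\omega_j .
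\]
Convolution with a summable sequence is bounded on $\ell^q$. Therefore $\E_\Q L_T^q<\infty$ if and only if $\sum_j\omega_j^q<\infty$, which is \eqref{series}.

\emph{Step 4: $k$ explodes at or before $T$.} Suppose, for a contradiction, that $\E_\Q L_T^q<\infty$. Let $I$ be a bounded interval with $\nu(I)>0$, and let $\bar y$ be the mean of $\nu(\cdot\mid I)$. By \eqref{mix} and Jensen's inequality, $L_T$ dominates a positive multiple of $L^{\bar y}$. So $\E_\Q(L^{\bar y})^q<\infty$.

By \eqref{KB}, $\log L^{\bar y}$ lies in the sum of the Wiener chaoses of order at most two. After diagonalization it equals a constant plus $\sum_i(a_i\zeta_i+b_i(\zeta_i^2-1))$, with independent standard Gaussian $\zeta_i$ and $\sum_i(a_i^2+b_i^2)<\infty$. The $q$th moment of $L^{\bar y}$ is thus finite exactly when $2q\sup_ib_i<1$. This condition is open in $q$. So for the point mass at $\bar y$ we have $v(p_1)<\infty$ for some $p_1\in(p,1)$.

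For this prior, however, $T^*(p)=\int_0^\infty dk/F(k)\le T$. Since $F^{p_1}>F^p$ except at no more than one point, $T^*(p_1)<T$. Corollary \ref{cor} and Theorem \ref{main}(1) give $v(p_1)=\infty$, a contradiction.

Finally, let the prior be Gaussian and let $k$ be finite on $[0,T]$. Then \eqref{series} holds exactly when $\theta_0k(T)<1$. The two conditions together are equivalent to \eqref{gausscond}, and Step 1 gives the closed forms.
\end{proof}

\begin{remark}\label{rem:critical}
Information can matter at the critical exponent. In Theorem \ref{OU}, let $k$ be finite on $[0,T]$ and take
\[
\nu(dy)\propto(1+|y|)^{-1}e^{-k(T)y^2/2-l(T)y}\,dy .
\]
This prior has moments of all orders. The series \eqref{series} converges because $q>1$, so $v(p)<\infty$. An investor who is told that $\mu_0=y$ can use the policy of Step 1 with $\eta_0=y$ and $\theta_0=0$. By \eqref{lowerv} and \eqref{dirac}, her expected utility is at least a positive multiple of $\int(1+|y|)^{-1}dy=\infty$. Hence $v^{\rm full}(p)=\infty$, and Theorem \ref{main}(1) forces $p=p^*$.
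\end{remark}

\end{document}
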